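# Long Deadlines in POMDPs with Finite Linear Temporal Logic Constraints: Periodic Convergence and Horizon-Independent Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a finite linear temporal logic ($\mathrm{LTL}_f$) task is judged at one instant, the end of its run. The general long-horizon theory of partially observable Markov decision processes (POMDPs) treats payoffs averaged over time, and does not say what happens to such a task as its deadline $T$ grows. We answer this question for every finite POMDP, without ergodicity or observability assumptions. There is an integer $d$, depending only on the number $n$ of hidden states, such that the optimal terminal reward converges along each residue class of $T$ modulo $d$. Moving the deadline to a later $T'$ in the same class changes it by at most $C_n((T'-T)/T)^{1/4}$, whatever the actions, observations and probabilities. The least modulus valid for all $n$-state models satisfies $\log\log d\sim n\log n$. These results extend to the whole trade-off between reward rate and satisfaction probability. Under strict feasibility, one mixture of two finite-state controllers, given bounded warning of the deadline, is feasible and nearly optimal for all large deadlines in a class. We also characterize the specifications for which geometric stopping reproduces the fixed-deadline limit.

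## I. Introduction

POMDPs model agents that act on noisy measurements of their environment. When such an agent must both earn reward and carry out a structured task, it is natural to write the task in $\mathrm{LTL}_f$ [3] and require that it succeed with a prescribed probability. Kalagarla et al. [1] introduced this problem and later extended it to teams [2]. They turn the specification into a terminal reward on a product POMDP and solve the resulting constrained problem with calls to an unconstrained solver.

Two stopping models are treated in [1], a fixed horizon and a geometric horizon. The experiments use the second, which the authors suggest can stand in for the first when the discount factor is close to one. This raises three questions. Does the fixed-horizon problem have a limit at all? Must good policies grow with the horizon? Does geometric stopping give the right answer?

With full observation, the first question has a classical answer. Schweitzer and Federgruen [4] showed that undiscounted value iteration, after subtracting its linear growth, converges along residue classes of the horizon. Akian and Gaubert [5] extended this theory to convex monotone additively homogeneous maps of $\mathbb R^n$. Both arguments are finite-dimensional, whereas value iteration for a POMDP acts on functions of a continuum of beliefs.

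For general POMDPs, the known limit theorems concern averages. Average and discounted values have a common limit [6], [7], which finite-state policies approach [8]. The same limit arises for any weighting of the stages whose total variation tends to zero [9], [10]. This limit cannot be approximated algorithmically [11], and recent work studies subclasses in which long-run values can be approximated [12], [13]. A terminal reward is at the opposite extreme, since all of its weight lies on one stage. The compactness and nonexpansiveness behind the averaged theory are not enough for it. An irrational rotation of a circle has both properties, yet its terminal values need not converge along any arithmetic progression.

We show that finiteness of the hidden state space rules out such behavior. To our knowledge this is new even for POMDPs with a single observation. Our contributions are as follows.

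1. We prove that value iteration with a terminal reward converges periodically in every finite POMDP. We also bound the effect of moving the deadline, with a constant that depends only on the number of hidden states (Theorem 1).
2. We extend both statements to the region of achievable reward rates and satisfaction probabilities (Theorem 2).
3. We obtain the limit of the constrained optimum, together with exactly feasible, nearly optimal controllers that do not grow with the horizon (Theorem 3).
4. We determine the formulas for which geometric stopping always gives the same limiting Pareto frontier (Theorem 4). None of the six formulas in the experiments of [1] has this property.
5. We show that the doubly exponential size of our modulus is necessary (Theorem 5).

We use the product construction of [1] and the $\alpha$-vectors of [14]. Grouping hidden states by continuation value goes back to the decomposition of nonhomogeneous Markov chains [15]. It also underlies the "super-supports" of [8], which are the closest precedent for our method. Our deadline bound is related in spirit to Le Cam's bound on the value of additional independent observations [16]. The new step is a martingale argument that compares many deadlines along one trajectory.

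## II. Preliminaries

The probability simplex over a finite set $X$ is $\Delta X$. Beliefs are row vectors and rewards are column vectors. We write $\|f\|=\max_{p\in\Delta X}|f(p)|$. For compact convex subsets of $\mathbb R^2$, $\operatorname{dist}$ is the Hausdorff distance in the maximum norm. It equals the largest absolute difference of their support functions over directions $\lambda$ with $\|\lambda\|_1=1$.

### A. Labeled POMDPs

*Model.* A labeled POMDP $\mathscr M$ has finite sets $S$, $A$, $O$ of states, actions and observations, and an initial distribution. It has transition probabilities $P(s,a;s')$, observation probabilities $Z(s;o)$, a labeling $L:S\to2^{AP}$ and a reward $r:S\times A\to[0,1]$. All of these are time-invariant.

*Policies.* A pure policy chooses $A_t$ as a function of $I_t=(O_{0:t},A_{0:t-1})$. A mixed policy draws one of finitely many pure policies before the run starts. A pure policy is *finite-state* if its action is determined by a memory with finitely many values, updated after each observation.

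### B. Specifications and Automata

A run with horizon $T$ has stages $0,\dots,T-1$. It satisfies an $\mathrm{LTL}_f$ formula $\varphi$ if the word $L(S_0)\cdots L(S_{T-1})$ does. This indexing differs by one from that of [1]. The words satisfying $\varphi$ are recognized by a deterministic finite automaton (DFA) with states $Q$, initial state $q_0$, transition function $\zeta$ and accepting set $F$ [3].

### C. Value Iteration

An *$n$-state system* consists of a set $X$ of $n$ hidden states, finite sets $A$ and $O$, and nonnegative matrices $M_{a,o}$ such that each $\sum_oM_{a,o}$ is stochastic. The entry $M_{a,o}(x,y)$ is the probability of moving from $x$ to $y$ and observing $o$ under action $a$. The belief $b_t$ is the law of $X_t$ given the observed history.

For a running reward $c$, with $c_a=c(\cdot,a)$, and a terminal reward $g$, define
$$
\Gamma_0=\{g\},\qquad
\Gamma_{t+1}=\Big\{c_a+\sum_oM_{a,o}\alpha_o:\ a\in A,\ \alpha_o\in\Gamma_t\Big\},\qquad
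v_t(p)=\max_{\alpha\in\Gamma_t}p\alpha .
$$
Then $v_t(p)$ is the optimal $t$-stage payoff from belief $p$ [14]. The formula also defines $v_t$ on unnormalized nonnegative vectors, and
$$
v_{t+1}(p)=\max_a\Big[pc_a+\sum_ov_t(pM_{a,o})\Big].\tag{1}
$$
If there is an initial observation, the optimal payoff is $\mathbb E\,v_t(b_0)$.

### D. Long-Run Averages

We use the following published result in Sections IV-A and IV-B. Theorem 1 does not depend on it.

**Fact 1** ([6], [7], [8]). *Fix a finite system, an initial belief and a stage reward $f(x,a)$. The optimal values of*
$$
\mathbb E\Big[\frac1m\sum_{t<m}f(X_t,A_t)\Big]\quad\text{and}\quad(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tf(X_t,A_t)\Big]
$$
*converge to a common limit $W$ as $m\to\infty$ and $\gamma\uparrow1$. For each $\varepsilon>0$, there is a pure finite-state policy under which the first expression has lower limit at least $W-\varepsilon$.*

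An initial observation is handled by applying Fact 1 to each of the finitely many values of $b_0$.

## III. Problem Formulation and Solution Strategy

Let $\mathcal R_T(\mu)$ be the expected total reward of a mixed policy $\mu$ over horizon $T$, and let $\mathbb P^T_\mu(\varphi)$ be its satisfaction probability. The fixed-horizon problem of [1] is
$$
\mathcal R_T^*=\max_\mu\ \mathcal R_T(\mu)\quad\text{s.t.}\quad\mathbb P^T_\mu(\varphi)\ge1-\delta.\tag{P}
$$
We study all thresholds at once through the *trade-off region*
$$
K_T=\Big\{\big(\mathcal R_T(\mu)/T,\ \mathbb P_\mu^T(\varphi)\big):\ \mu\text{ a mixed policy}\Big\}.
$$
It is the convex hull of finitely many points of $[0,1]^2$. Its support function is $h_T(\lambda)=\max_{\xi\in K_T}\lambda\cdot\xi$.

### A. The Product System

Let $X$ be the reachable part of $S\times Q$, with the automaton started in $q_0$, and put
$$
M_{a,o}\big((s,q),(s',q')\big)=P(s,a;s')\,Z(s';o)\,\mathbf 1\{q'=\zeta(q,L(s))\}.
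$$
With $r^f(s,q)=\mathbf 1\{q\in F\}$, we have $\mathbb P^T_\mu(\varphi)=\mathbb E_\mu\, r^f(X_T)$ [1, Theorem 1]. In statements about (P), $n$ denotes $|X|$.

### B. Scalarization

For $\|\lambda\|_1=1$, set
$$
c^\lambda=\lambda_1r-\min(\lambda_1,0),\qquad g^\lambda=\lambda_2r^f-\min(\lambda_2,0).
$$
Then $0\le c^\lambda\le|\lambda_1|$ and $0\le g^\lambda\le|\lambda_2|$. Up to an additive constant independent of $T$, $h_T(\lambda)$ equals
$$
u_T(\lambda)=\max_\pi\ \mathbb E_\pi\Big[\frac1T\sum_{t<T}c^\lambda(X_t,A_t)+g^\lambda(X_T)\Big].\tag{2}
$$
We first show that terminal values converge periodically. This lets us replace the terminal term in (2) by a running reward, to which Fact 1 applies.

## IV. A Martingale Approach to Long Deadlines

From now on, let
$$
N=(n+1)^n,\qquad d=\operatorname{lcm}(1,2,\dots,N).
$$
Congruences are modulo $d$ unless stated otherwise.

**Theorem 1 (Deadline stability and periodic convergence).** *Consider any $n$-state system.*

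*(i) Let $c\ge0$ and $g\ge0$. Let $1\le T\le T'$ with $T\equiv T'$, and suppose that $\|v_t\|\le1$ for all $t\le T'$. Then*
$$
\|v_{T'}-v_T\|\le8(d+1)\Big(\frac{T'-T}{T}\Big)^{1/4}.
$$

*(ii) Let $c=0$ and $g\in[0,1]^X$. For each $j$, the functions $v_T$ converge uniformly on $\Delta X$ as $T\to\infty$ with $T\equiv j$.*

*Proof.* See Appendix A. ∎

The idea is to evaluate continuation values at the true hidden state. This gives a bounded supermartingale, which barely moves on some stretch of time. There are only $N$ ways to sort the hidden states by these values, so one arrangement occurs twice on that stretch. The plans followed at the two occurrences can be exchanged at little cost, which lengthens or shortens the run.

The resulting shift depends on the observations, while the deadline must move by a prescribed amount. We therefore follow $d+1$ equally spaced deadlines at once. Every possible shift divides $T'-T$, so the comparisons between these deadlines telescope.

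**Remark 1.** The bound in (i) involves neither $|A|$, nor $|O|$, nor any probability in the model. It holds even if the model is chosen as a function of $T$. Thus no family of $n$-state POMDPs has a sharp threshold in the deadline within a residue class.

### A. Fixed Stopping Time

A *countdown controller* is a finite-state policy with one additional input, an alarm that rings a fixed number of stages before the end. Neither the controller nor this notice period depends on $T$. For each large $T$, it defines a pure policy.

**Lemma 1.** *Fix $j$ and $\|\lambda\|_1=1$. Then $u_T(\lambda)$ converges as $T\to\infty$ with $T\equiv j$. For each $\varepsilon>0$, one countdown controller is $\varepsilon$-optimal in (2) for all large $T\equiv j$.*

*Proof.* See Appendix B. ∎

**Theorem 2 (Limit of the trade-off region).** *For every $\mathscr M$ and $\varphi$, and all $1\le T\le T'$ with $T\equiv T'$,*
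$$
\operatorname{dist}(K_T,K_{T'})\le9(d+1)\Big(\frac{T'-T}{T}\Big)^{1/4}.
$$
*For each $j$, the regions $K_T$ converge to a compact convex set $K^{(j)}$ as $T\to\infty$ with $T\equiv j$.*

*Proof.* See Appendix C. ∎

Let $p_j=\max\{\xi_2:\xi\in K^{(j)}\}$ be the best limiting satisfaction probability. For $y\le p_j$, let
$$
\rho_j(y)=\max\{\xi_1:\ \xi\in K^{(j)},\ \xi_2\ge y\}.
$$

**Theorem 3 (Horizon-independent control).** *If $1-\delta>p_j$, then (P) is infeasible for all large $T\equiv j$. If $1-\delta<p_j$, then*
$$
\lim_{T\to\infty,\ T\equiv j}\mathcal R_T^*/T=\rho_j(1-\delta).
$$
*In the second case, for each $\varepsilon>0$ there is one mixture $\mu$ of at most two countdown controllers such that, for all large $T\equiv j$,*
$$
\mathbb P^T_\mu(\varphi)\ge1-\delta,\qquad\mathcal R_T(\mu)\ge\mathcal R_T^*-\varepsilon T.
$$

*Proof.* See Appendix C. ∎

An agent therefore needs only the residue class of a long deadline and a bounded warning of it.

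### B. Geometrically Distributed Horizon

Now let $T$ be independent of the process and unknown to the agent, with $\mathbb P[T=t]=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Normalize the total reward by $\mathbb E\,T$. The reward rate and satisfaction probability of $\mu$ form the pair
$$
(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\mu\big(r(X_t,A_t),\ r^f(X_{t+1})\big).
$$
The support function of the closed set of these pairs is the discounted value for the stage reward
$$
f^\lambda(x,a)=\lambda_1r(x,a)+\lambda_2\sum_o(M_{a,o}r^f)(x).\tag{3}
$$
By Fact 1, these sets converge to a compact convex set $K^{\rm geo}$ as $\gamma\uparrow1$.

Call $\varphi$ *deferrable* if its DFA has a reachable rejecting state that lies on a cycle and from which $F$ is reachable. Such a task can remain unfinished for arbitrarily long and still be completed.

**Theorem 4 (When geometric stopping is faithful).** *The following are equivalent.*

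*(a) For every labeled POMDP and every $j$, the sets $K^{(j)}$ and $K^{\rm geo}$ have the same Pareto frontier.*

*(b) The formula $\varphi$ is not deferrable.*

*Proof.* See Appendix D. ∎

**Remark 2.** Discounting can be made faithful for every formula by changing the model. Appendix B constructs an auxiliary POMDP that rewards the agent for being *able* to finish the task in $H$ more stages. Letting $\gamma\uparrow1$ in that model, and then $H\to\infty$ with $H\equiv j$, recovers the limit of (2).

## V. Examples

### A. Long Periods

Let $d_n^*$ be the least modulus for which Theorem 1(ii) holds for all $n$-state systems.

**Theorem 5.** *As $n\to\infty$, $\log\log d_n^*=(1+o(1))\,n\log n$. The lower bound holds already for systems with a single observation.*

*Proof.* See Appendix E. ∎

In these examples the support of the belief never changes. The period is therefore invisible to the usual subset construction.

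The examples can also be written as instances of (P). Add an action that moves from $x$ to a new state labeled $\mathsf a$ with probability $g(x)$, and to an unlabeled sink otherwise. The new state leads to the sink. For $\varphi=\mathbf F(\mathsf a\wedge\neg\mathbf X\,\mathsf{true})$, which says that the last letter contains $\mathsf a$, the best satisfaction probability at horizon $T$ is given by $v_{T-2}$. The product has at most $n+3$ reachable states.

### B. Reach-Avoid Tasks

Take $\varphi=\mathbf F\mathsf a\wedge\mathbf G\neg\mathsf b$. The agent may wait in an unlabeled state or move to a goal labeled $\mathsf a$. The goal leads to an absorbing obstacle labeled $\mathsf b$. For each fixed $T\ge2$, the agent succeeds surely by entering the goal at the last stage. Under geometric stopping, it succeeds with probability at most $1-\gamma$.

Each of the six formulas in [1, Section V] is violated by every word of empty labels, and each such word has a satisfying extension. All six are therefore deferrable. The invariant $\mathbf G\neg\mathsf b$ is not.

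### C. Discussion

*The critical threshold.* The case $1-\delta=p_j$ must be excluded from Theorem 3. Consider an uncontrolled walk on a three-cycle that advances with probability $\theta$ and otherwise stays, and require it to end at its starting state. The satisfaction probability is $\frac13+\frac23\operatorname{Re}z^{T-1}$, where $z=1-\theta+\theta e^{2\pi i/3}$. Choose $\theta$ so that $\arg z/\pi$ is irrational. The threshold $1/3$ is then met and missed infinitely often in every residue class.

*Rates.* Although Theorem 1(i) is explicit, no convergence rate in Theorem 1(ii) can be computed from the model. If $g$ is the indicator of an absorbing target, then $v_T$ is computable and increases to the supremum of the probability of reaching it. No algorithm approximates that supremum in general [11].

## VI. Conclusions

Every finite POMDP has a periodic long-deadline limit, both for terminal rewards and for the trade-off between reward rate and an $\mathrm{LTL}_f$ constraint. The modulus and the sensitivity to the deadline are bounded in terms of the number of hidden states alone. Finite memory and bounded warning suffice to approach the limit. Geometric stopping gives the same frontier on all models exactly when the task cannot be deferred.

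These results are structural, and their constants are too large for direct numerical use. We do not know the best exponent in Theorem 1(i), and we make no claim about the $o(T)$ term of $\mathcal R_T^*$.

## Appendix A: Proof of Theorem 1

### Part (i)

Write $T'=T+md$. We may assume $m\ge1$. Put $k=\lfloor(T/(Nm))^{1/4}\rfloor$, and note that $Nm\le dm=T'-T$. If $k=0$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise,
$$
Nk^4m\le T,\qquad \frac1k\le2\Big(\frac{T'-T}T\Big)^{1/4}.
$$

Let $T_i=T+im$ for $0\le i\le d$. Fix $p\in\Delta X$, and let $(e,e')$ be $(0,d)$ or $(d,0)$. It suffices to prove
$$
v_{T_e}(p)-v_{T_{e'}}(p)\le4(d+1)/k.\tag{4}
$$

Start from belief $p$ and follow a pure policy $\pi$ that attains the maximum in (1) at every stage for the deadline $T_e$. Let $\mathcal F_t$ be generated by the observed history, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $X_0,\dots,X_t$. A bar denotes the average over $i=0,\dots,d$.

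For $0\le t\le T$, define
$$
C_t=\sum_{s<t}b_sc_{A_s},\qquad Y^i_t=C_t+v_{T_i-t}(b_t).
$$
By (1), each $Y^i$ is a nonnegative $\mathcal F$-supermartingale with $Y_0^i\le1$, and $Y^e$ is a martingale. Hence, for every $\mathcal F$-stopping time $\tau\le T$,
$$
v_{T_e}(p)-v_{T_{e'}}(p)\le\mathbb E\big[Y^e_\tau-Y_\tau^{e'}\big].\tag{5}
$$

**Step 1: a window on which $\pi$ is nearly optimal for all the deadlines.** Divide $[0,Nk^4m]$ into $k$ consecutive intervals of length $Nk^3m$. The sequence $\mathbb E\bar Y_t$ is nonincreasing and lies in $[0,1]$. So one of these intervals, $[t_-,t_+]$, satisfies
$$
\mathbb E\bar Y_{t_-}-\mathbb E\bar Y_{t_+}\le1/k.
$$

For each history $I$ of length $t_+$, choose $\alpha^i_{t_+}[I]\in\Gamma_{T_i-t_+}$ attaining $v_{T_i-t_+}(b_{t_+})$. If $I$ has probability zero, choose any element of that set. For $t_-\le t<t_+$, define backwards
$$
\alpha_t^i[I]=c_a+\sum_oM_{a,o}\,\alpha^i_{t+1}[I,a,o],\qquad a=\pi_t(I).
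$$
Write $\alpha_t^i$ for this vector at the realized history. It is $\mathcal F_t$-measurable, and
$$
\alpha_t^i\in\Gamma_{T_i-t}\subseteq[0,1]^X.\tag{6}
$$
The membership follows by induction. The inclusion follows from $c,g\ge0$ and the bound on $v_{T_i-t}$ at point masses. The recursion also gives
$$
\alpha^i_t(X_t)=c(X_t,A_t)+\mathbb E\big[\alpha^i_{t+1}(X_{t+1})\mid\mathcal G_t\big].\tag{7}
$$

Conditioning (7) on $\mathcal F_t$ shows that $C_t+b_t\alpha_t^i$ is an $\mathcal F$-martingale on $[t_-,t_+]$. Its final value is $Y^i_{t_+}$. Therefore the deficit
$$
D_t^i:=v_{T_i-t}(b_t)-b_t\alpha_t^i=Y_t^i-\mathbb E[Y^i_{t_+}\mid\mathcal F_t]
$$
is a nonnegative supermartingale. For every $\mathcal F$-stopping time $\tau\in[t_-,t_+]$,
$$
\mathbb E\bar D_\tau\le\mathbb E\bar D_{t_-}\le1/k.\tag{8}
$$

**Step 2: a subwindow on which the hidden continuation values barely move.** Give $\mathbb R^{d+1}$ the inner product $\langle z,z'\rangle=\frac1{d+1}\sum_iz_iz_i'$, with norm $|\cdot|$. Put
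$$
z_t(x)=\big(\alpha_t^0(x),\dots,\alpha^d_t(x)\big),\qquad U_t=\mathbf 1-z_t(X_t).
$$
By (6), (7) and $c\ge0$, each coordinate of $U_t$ is a $\mathcal G$-submartingale with values in $[0,1]$. The same is then true of $|U_t|^2$.

Divide $[t_-,t_+]$ into $k^3$ intervals of length $Nm$. One of them, $[t_0,t_1]$, satisfies
$$
\mathbb E|U_{t_1}|^2-\mathbb E|U_{t_0}|^2\le k^{-3}.
$$
For any stopping time $\tau\in[t_0,t_1]$, optional stopping gives $\mathbb E|U_\tau|^2\le\mathbb E|U_{t_1}|^2$ and $\mathbb E\langle U_{t_0},U_\tau-U_{t_0}\rangle\ge0$. Thus
$$
\mathbb E|U_\tau-U_{t_0}|^2
=\mathbb E|U_\tau|^2-\mathbb E|U_{t_0}|^2-2\,\mathbb E\langle U_{t_0},U_\tau-U_{t_0}\rangle\le k^{-3}.\tag{9}
$$

**Step 3: a repeated pattern.** Let $\Theta=\{t_0,t_0+m,\dots,t_0+Nm\}$ and fix an ordering of $X$. For $\theta\in\Theta$, define the *pattern* $\kappa_\theta:X\to X\cup\{\bot\}$ by letting $\kappa_\theta(x)$ be the first $y$ with
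$$
|z_\theta(x)-z_{t_0}(y)|\le1/k,
$$
and $\bot$ if there is no such $y$. Let $\beta_\theta$ be the mass that $b_\theta$ gives to $\kappa_\theta^{-1}(\bot)$. Both $\kappa_\theta$ and $\beta_\theta$ are $\mathcal F_\theta$-measurable.

If $\kappa_\theta(X_\theta)=\bot$, then taking $y=X_{t_0}$ shows that $|U_\theta-U_{t_0}|>1/k$. By (9) and Markov's inequality, every $\Theta$-valued $\mathcal F$-stopping time satisfies
$$
\mathbb E\beta_\tau=\mathbb P[\kappa_\tau(X_\tau)=\bot]\le1/k.\tag{10}
$$

Now fix an observed history of positive probability. There are $N$ possible patterns and $N+1$ times in $\Theta$, so $\kappa_t=\kappa_{t'}$ for some $t<t'$ in $\Theta$. Write $t'-t=\ell m$. Then $1\le\ell\le N$, so $\ell$ divides $d$.

If $\kappa_t(x)\ne\bot$, then $|z_t(x)-z_{t'}(x)|\le2/k$. For any other $x$, this distance is at most $1$. For $\theta\in\{t,t'\}$, put
$$
\eta^i_\theta=\sum_xb_\theta(x)\,\big|\alpha^i_t(x)-\alpha^i_{t'}(x)\big|.
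$$
The Cauchy–Schwarz inequality in the index $i$ gives
$$
\bar\eta_\theta\le2/k+\beta_\theta\qquad\text{for }\theta\in\{t,t'\}.\tag{11}
$$

**Step 4: exchanging the plans.** For $0\le i\le d-\ell$, we have $T_i-t=T_{i+\ell}-t'$. By (6),
$$
\alpha_t^i\in\Gamma_{T_{i+\ell}-t'},\qquad\alpha_{t'}^{i+\ell}\in\Gamma_{T_i-t}.
$$
Since each value function is the maximum over its set of vectors,
$$
\begin{aligned}
Y_{t'}^{i+\ell}&\ge C_{t'}+b_{t'}\alpha_t^i\ \ge\ Y^i_{t'}-D^i_{t'}-\eta^i_{t'},\\
Y_t^i&\ge C_t+b_t\alpha_{t'}^{i+\ell}\ \ge\ Y_t^{i+\ell}-D_t^{i+\ell}-\eta_t^{i+\ell}.
\end{aligned}
$$
For every $\theta\in\Theta$, define $E_\theta=(d+1)(\bar D_\theta+2/k+\beta_\theta)$. Sum each of the two inequalities over $i=0,\ell,\dots,d-\ell$. All error terms are nonnegative, so (11) yields
$$
Y^0_{t'}-Y^d_{t'}\le E_{t'},\qquad Y_t^d-Y_t^0\le E_t.
$$

For either choice of $(e,e')$, it follows that
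$$
\tau=\min\{\theta\in\Theta:\ Y^e_\theta-Y^{e'}_\theta\le E_\theta\}
$$
is defined on every history of positive probability. The condition in braces is $\mathcal F_\theta$-measurable. Hence $\tau$ is a stopping time, even though $t$ and $t'$ need not be. Combining (5), (8) and (10) gives
$$
v_{T_e}(p)-v_{T_{e'}}(p)\le\mathbb E\,E_\tau\le(d+1)\Big(\frac1k+\frac2k+\frac1k\Big),
$$
which is (4).

### Part (ii)

Here $\Gamma_t\subseteq[0,1]^X$ for all $t$, so part (i) gives $\|v_{T+d}-v_T\|\to0$. The rest is a standard argument for nonexpansive maps.

The functions $v_t$ are uniformly bounded and $1$-Lipschitz for $\|\cdot\|_1$. By the Arzelà–Ascoli theorem, a subsequence of $(v_{j+id})_{i\ge0}$ converges uniformly to some $f$. The operator $\Phi$ on the right of (1), acting on homogeneous extensions of continuous functions on $\Delta X$, is nonexpansive for $\|\cdot\|$. Passing to the limit along the subsequence gives $\Phi^df=f$. Hence $\|v_{j+id}-f\|$ is nonincreasing in $i$. It tends to zero along a subsequence, so it tends to zero. ∎

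## Appendix B: Proof of Lemma 1

Drop $\lambda$ from the notation. Let $v_t$ and $\Gamma_t$ correspond to the terminal reward $g$ and *zero* running reward. Fix $\varepsilon>0$. By Theorem 1(ii), there is $H\equiv j$ such that
$$
\|v_{H'}-v_H\|\le\varepsilon\quad\text{for all }H'\ge H\text{ with }H'\equiv j.\tag{12}
$$

Define an auxiliary system on $X$, one stage of which is a block of $d$ original stages. An action is a pair $(\sigma,\alpha)$, where $\sigma$ is a pure $d$-stage policy and $\alpha\in\Gamma_H$. The system runs $\sigma$ and reports the $d$ observations. The reward in state $x$ is
$$
\mathbb E_{x,\sigma}\Big[\frac1d\sum_{t<d}c(X_t,A_t)\Big]+\alpha(x).\tag{13}
$$
This system is finite. Let $W_m$ be its optimal $m$-stage average reward, and let $W=\lim W_m$, which exists by Fact 1.

**Upper bound.** Let $T=H+md$ with $m\ge1$, and let $\pi$ attain (2). In block $i<m$ of the auxiliary system, follow $\pi$ and choose $\alpha_i\in\Gamma_H$ attaining $v_H(b_{id})$. By (12),
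$$
\mathbb E\,g(X_T)\le\mathbb E\,v_{T-id}(b_{id})\le\mathbb E\,v_H(b_{id})+\varepsilon=\mathbb E\,\alpha_i(X_{id})+\varepsilon.
$$
Average this over $i<m$. Since $0\le c\le1$, the average of $c$ over $T$ stages exceeds its average over the first $md$ stages by at most $H/T$. Thus $u_T\le W_m+\varepsilon+H/T$, and
$$
\limsup_{T\equiv j}u_T\le W+\varepsilon.\tag{14}
$$

**Lower bound.** Take the finite-state policy that Fact 1 gives for the auxiliary system. Let $\omega_i$ be its memory at the start of block $i$, and let $\alpha_\omega$ be the vector it chooses in memory state $\omega$.

The pair $(X_{id},\omega_i)$ is a finite homogeneous Markov chain. Hence there is $J\ge1$ such that its law converges along each residue class of $i$ modulo $J$. Call the limits $\nu_0,\dots,\nu_{J-1}$. The expected values of the two terms of (13) therefore have Cesàro limits $\hat c$ and $\hat\alpha$, and $\hat c+\hat\alpha\ge W-\varepsilon$. Since $\hat\alpha$ is an average over the $J$ classes, some $l$ satisfies
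$$
\sum_\omega\nu_l(\cdot,\omega)\,\alpha_\omega\ge\hat\alpha.
$$

The countdown controller has notice period $H+dJ$ and acts as follows.

1. It runs the finite-state policy and counts stages modulo $dJ$.
2. For $T\equiv j$, the alarm rings at the start of a block. From then on, the controller continues until the start of the first block whose index is $l$ modulo $J$. It then knows the remaining time $H'$, which satisfies $H<H'\le H+dJ$ and $H'\equiv j$.
3. If its memory is $\omega$, it finishes with an $H'$-stage policy that is optimal for the terminal reward $g$ and the initial vector $\nu_l(\cdot,\omega)$.

Only finitely many final policies occur, so this controller is finite-state and independent of $T$.

As $T\to\infty$, its expected average running reward tends to $\hat c$, and the law of the state and memory at the switch tends to $\nu_l$. By (12) and $\alpha_\omega\in\Gamma_H$,
$$
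\mathbb E\,g(X_T)\ge\sum_\omega v_{H'}(\nu_l(\cdot,\omega))-o(1)
\ge\sum_\omega v_H(\nu_l(\cdot,\omega))-\varepsilon-o(1)
\ge\hat\alpha-\varepsilon-o(1).
$$
So its payoff in (2) has lower limit at least $W-2\varepsilon$ along $T\equiv j$.

Together with (14), this shows that the upper and lower limits of $u_T$ along $T\equiv j$ differ by at most $3\varepsilon$. It also shows that the controller is $4\varepsilon$-optimal for all large $T\equiv j$. Since $\varepsilon$ is arbitrary, both claims follow. ∎

## Appendix C: Proofs of Theorems 2 and 3

**Theorem 2.** Fix $\|\lambda\|_1=1$ and let $v_t$ correspond to the running reward $c^\lambda/T'$ and the terminal reward $g^\lambda$. For $t\le T'$ we have $\|v_t\|\le|\lambda_1|+|\lambda_2|=1$, so Theorem 1(i) applies. Moreover $u_{T'}(\lambda)=\mathbb E\,v_{T'}(b_0)$, and
$$
|u_T(\lambda)-\mathbb E\,v_T(b_0)|\le1-\frac T{T'}\le\Big(\frac{T'-T}T\Big)^{1/4}.
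$$
This gives the stated bound for $|h_{T'}(\lambda)-h_T(\lambda)|$, and hence for $\operatorname{dist}(K_T,K_{T'})$.

By Lemma 1, the functions $h_T$ converge pointwise along $T\equiv j$. They are $1$-Lipschitz, so they converge uniformly on $\|\lambda\|_1=1$. Thus the sets $K_T$ converge in Hausdorff distance to a compact convex set. ∎

**Theorem 3.** Throughout, $T\equiv j$ and $K=K^{(j)}$. By Theorem 2, every limit point of a sequence $\xi_T\in K_T$ lies in $K$. This proves the claim for $1-\delta>p_j$. For $1-\delta<p_j$, it gives
$$
\limsup\mathcal R^*_T/T\le\rho_j(1-\delta).\tag{15}
$$

Call $\xi\in K$ *attainable* if, for each $\eta>0$, some countdown controller has its payoff pair within $\eta$ of $\xi$ for all large $T$. The attainable points form a closed set.

Suppose that $\xi$ is exposed, so that it uniquely maximizes some direction $\lambda$ on $K$. By compactness, there is $\varepsilon'>0$ such that every $\xi'\in K$ with $\lambda\cdot\xi'\ge\lambda\cdot\xi-\varepsilon'$ lies within $\eta/2$ of $\xi$. Take the $\varepsilon'$-optimal controller of Lemma 1. Every limit point of its payoff pairs is such a $\xi'$, so $\xi$ is attainable. By Straszewicz's theorem [17, Theorem 18.6], every extreme point of $K$ is a limit of exposed points, and is therefore attainable too.

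The function $\rho_j$ is concave on $(-\infty,p_j]$, and hence continuous at $1-\delta$. Choose $y\in(1-\delta,p_j)$ with $\rho_j(y)\ge\rho_j(1-\delta)-\varepsilon/4$, and let $\xi\in K$ attain $\rho_j(y)$. This point is not interior to $K$ in $\mathbb R^2$, so it lies on a supporting line. It is thus a convex combination of at most two extreme points.

Approximate these extreme points by countdown controllers within $\eta<\min(y-1+\delta,\varepsilon/4)$, and mix the controllers with the same weights. They can share one notice period, because a finite counter can delay the alarm. For all large $T$, the mixture is feasible and has reward rate at least $\rho_j(1-\delta)-\varepsilon/2$. With (15), this proves the remaining claims. ∎

## Appendix D: Proof of Theorem 4

Let $h^{(j)}$ and $h^{\rm geo}$ be the support functions of $K^{(j)}$ and $K^{\rm geo}$. Two compact convex sets have the same Pareto frontier exactly when their support functions agree for all $\lambda\ge0$. By Fact 1, $h^{\rm geo}(\lambda)$ is also the limit of the optimal $T$-stage average of the reward (3).

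**(b) implies (a).** Fix $\lambda\ge0$. Let $\chi(s,q)=1$ if $F$ is reachable from $q$ in zero or more steps, and $\chi(s,q)=0$ otherwise. Then $r^f\le\chi$, and $\chi(X_t)$ is nonincreasing along every run.

By (b), a reachable automaton state at which $r^f$ and $\chi$ differ lies on no cycle, so it is visited at most once. Thus the two functions differ at no more than $|Q|$ times on any run, and
$$
r^f(X_T)\le\chi(X_T)\le\frac1T\sum_{t=1}^T\chi(X_t)\le\frac1T\sum_{t=1}^Tr^f(X_t)+\frac{|Q|}T.
$$
It follows that $h^{(j)}(\lambda)\le h^{\rm geo}(\lambda)$.

For the reverse inequality, take the policy of Fact 1 for the reward (3). Along every run, $r^f(X_t)$ is eventually constant. Hence $\mathbb E\,r^f(X_T)$ converges, and its limit equals its Cesàro limit. Using this policy at horizon $T$ gives $h_T(\lambda)\ge h^{\rm geo}(\lambda)-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, equality holds.

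**(a) implies (b).** Suppose that $\varphi$ is deferrable, and let $q$ be a rejecting state as in the definition. Choose nonempty words $w_1$, $w_2$, $w_3$ leading from $q_0$ to $q$, from $q$ to $q$, and from $q$ into $F$, respectively. Let $\ell=|w_2|$.

Build a deterministic, fully observed model with a sink and one state for each position of these three words, labeled by the letter at that position. The run starts at the beginning of $w_1$ and moves along the current word. At the end of $w_1$ or $w_2$, the agent chooses whether to begin $w_2$ or $w_3$. After $w_3$ it enters the sink. The reward is $1$ at the positions of $w_2$ and $0$ elsewhere.

At horizon $|w_1|+i\ell+|w_3|$, the agent can produce the accepted word $w_1w_2^iw_3$. Letting $i\to\infty$ through multiples of $d$ shows that $(1,1)\in K^{(j)}$ for $j\equiv|w_1|+|w_3|$.

On the other hand, each completed copy of $w_2$ earns reward $\ell$ and leaves the automaton in the rejecting state $q$. So on every run,
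$$
\sum_{t<T}\Big(\frac1\ell\,r(X_t,A_t)+r^f(X_{t+1})\Big)\le T+1.
$$
For $\lambda=(1/\ell,1)$, this gives $h^{\rm geo}(\lambda)\le1<1+1/\ell\le h^{(j)}(\lambda)$. Hence (a) fails. ∎

## Appendix E: Proof of Theorem 5

We use Chebyshev's estimate $\log\operatorname{lcm}(1,\dots,B)=\Theta(B)$. Theorem 1 gives $d_n^*\le d$, so
$$
\log\log d_n^*\le n\log(n+1)+O(1).
$$

For the lower bound, let $n$ be large, $m=\lceil\log n\rceil$ and $k=\lfloor n/m\rfloor$. We use $km$ of the states and make the others absorbing and unreachable. The number of partitions of these $km$ states into $k$ unordered blocks of size $m$ is
$$
B=\frac{(km)!}{(m!)^k\,k!}.
$$
We have $\log(km)!=(1-o(1))\,n\log n$, $k\log m!\le n\log m$ and $\log k!\le n$. Hence $\log B=(1-o(1))\,n\log n$.

Fix $2\le\ell\le B$. Choose distinct partitions $\Pi_0,\dots,\Pi_{\ell-1}$ of this kind, with indices read modulo $\ell$, and number the blocks of $\Pi_i$ as $\Pi_i^1,\dots,\Pi_i^k$. The system has one observation and $\ell$ actions. Action $i$, with matrix $M_i$, sends each state of $\Pi_i^h$ to a uniformly random state of $\Pi_{i+1}^h$. Define beliefs
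$$
p^{(i)}(x)=\frac{2h}{mk(k+1)}\qquad\text{for }x\in\Pi_i^h.
$$
These beliefs are distinct and have a common Euclidean norm $R$. They satisfy $p^{(i)}M_i=p^{(i+1)}$.

For any vector $p$, the value of $pM_i$ on $\Pi_{i+1}^h$ is the average of $p$ over $\Pi_i^h$. Thus $\|pM_i\|_2\le\|p\|_2$, with strict inequality unless $p$ is constant on each block of $\Pi_i$. The level sets of $p^{(i')}$ are the blocks of $\Pi_{i'}$, and all blocks have size $m$. So $p^{(i')}$ is constant on the blocks of $\Pi_i$ only if $i'=i$. Together with the Cauchy–Schwarz inequality, this gives $\theta<1$ such that
$$
\|p^{(i')}M_i\|_2\le\theta R\quad(i'\ne i),\qquad p^{(i)}\cdot p^{(0)}\le\theta R^2\quad(i\ne0).
$$

Take the initial belief $p^{(0)}$ and the terminal reward $g(x)=p^{(0)}(x)$. The action sequence $0,1,2,\dots$ earns $R^2$ if $\ell$ divides $T$, and at most $\theta R^2$ otherwise. Any other sequence reduces the norm of the belief to at most $\theta R$ at its first deviation, and so earns at most $\theta R^2$. Therefore
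$$
v_T(p^{(0)})=R^2\ \text{ if }\ell\mid T,\qquad v_T(p^{(0)})\le\theta R^2\ \text{ otherwise}.
$$

This sequence converges along the multiples of $d_n^*$, infinitely many of which are divisible by $\ell$. Hence all large multiples of $d_n^*$ are divisible by $\ell$, and so $\ell$ divides $d_n^*$. This holds for every $\ell\le B$, so $d_n^*\ge\operatorname{lcm}(1,\dots,B)$. It follows that
$$
\log\log d_n^*\ge\log B-O(1)=(1-o(1))\,n\log n.\qquad∎
$$
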